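# Sampling Approach to Matrix Games with a Dimension-Free Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\times n$ matrix games with entries in $[-1,1]$, to be solved within duality gap $\varepsilon$. The randomized Mirror Descent Stochastic Approximation (SA) method reads only $O(\varepsilon^{-2}n\ln n)$ entries, but it does so in $O(\varepsilon^{-2}\ln n)$ rounds, each depending on the earlier ones. We show that $O(1/\varepsilon)$ rounds suffice, with the same order of entries and of expected arithmetic cost, once $n$ exceeds a fixed power of $\varepsilon^{-1}\ln n$. The method alternates a Sample Average Approximation (SAA) of the game with a very long mirror descent step. We then prove that, when $nk$ entries may be read per round, the optimal number of rounds is of order
$$\min\Big\{1/\varepsilon,\ \sqrt{\ln n/(\varepsilon\ln k)}\Big\},$$
provided that $\varepsilon\le 1/112$ and that $k$ and $n/k$ exceed fixed powers of $\varepsilon^{-1}\ln n$. Under the same conditions, this is also the optimal number of passes over the entire matrix for arbitrary randomized algorithms with $nk$ bits of memory.

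**Key words:** matrix games, stochastic approximation, sample average approximation, mirror descent, sublinear algorithms, adaptivity, streaming, complexity

## 1 Introduction

Our subject is the matrix game
$$\mathrm{val}(A):=\min_{x\in\Delta}\max_{y\in\Delta}\ y^TAx, \tag{1.1}$$
where $A\in[-1,1]^{n\times n}$, $n\ge3$, and $\Delta$ is the standard simplex in $\mathbb R^n$. Rectangular games are reduced to this form by repeating rows or columns. The error of a pair of strategies is
$$\mathrm{gap}_A(x,y):=\max_i(Ax)_i-\min_j(A^Ty)_j .$$
Given $\varepsilon\in(0,1)$, we say that an algorithm *solves* (1.1) if, for every $A$, it returns a pair with gap at most $\varepsilon$ with probability at least $2/3$. We write $Q:=\varepsilon^{-1}\ln n$.

When $A$ is too large to be held in memory, or its entries come from simulations run in batches, two costs matter: how much of $A$ is read, and how often the algorithm must go back for more. We consider two forms of access.

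**(A1)** *Rounds.* In each round the algorithm names a set of entries and receives their values. The set may depend on its random bits and on the answers in earlier rounds.

**(A2)** *Passes.* In each pass the rows of $A$ are shown one at a time, in their natural order. Any computation with the current row is allowed, but only a state of $S$ bits is carried to the next row. The random bits and the position in the stream are always available for free. The output is computed from the final state.

Grigoriadis and Khachiyan [9] discovered that (1.1) can be solved without reading most of $A$. Juditsky, Lan, Nemirovski and Shapiro [11, Section 3.3] derived such a result from their general Mirror Descent SA method. Their algorithm reads one random row and one random column per iteration and makes $O(\varepsilon^{-2}\ln n)$ iterations. For stochastic programs, [11] compares SA with the SAA method, which draws its whole sample in advance. In a game, however, the sampling distributions are the current strategies, so the sample cannot simply be drawn in advance. This leads to the question of how much of the sequential nature of SA is necessary.

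Smoothing and mirror-prox [17, 18] use $O(\varepsilon^{-1}\ln n)$ matrix-vector products, and the latter has a stochastic version [12]. Karmarkar, O'Carroll and Sidford [13] reduced the number of products to $\varepsilon^{-2/3}$ times a polynomial in $\ln(n/\varepsilon)$. This exponent is optimal for deterministic methods [14]; further lower bounds for matrix-vector oracles are in [21, 22]. All these upper bounds grow with $n$, and these lower bounds concern one particular oracle.

Another line of work starts from Clarkson's reweighting algorithm [7]: solve a random subset of the constraints, then increase the weights of the violated ones. Larger samples permit larger increases and hence fewer rounds. This is used in [5] for linear programs of low dimension, and by Assadi [3] for approximate matchings. It is the closest antecedent of our algorithms. A constant number of sampling rounds is also known to suffice for selection [20] and for linear programming in fixed dimension [1]. A related tradeoff between samples and rounds in multi-distribution learning is studied in [10].

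We first show (Theorem 2.1) that, for $n\ge O(1)Q^{12}$, the number of rounds of Mirror Descent SA can be reduced to $O(1/\varepsilon)$ while the number of entries read and the expected arithmetic cost keep their order. We then determine the tradeoff between rounds and data. Put
$$\mathsf R(n,k,\varepsilon):=\min\left\{\frac1\varepsilon,\ \sqrt{\frac{\ln n}{\varepsilon\ln k}}\right\}. \tag{1.2}$$

**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/112$, and let $k$ be an integer with $CQ^6\le k\le nQ^{-88}$. Then each of the following numbers is within absolute constant factors of $\mathsf R(n,k,\varepsilon)$:*

*(i) the least number of rounds in which (1.1) can be solved with at most $nk$ entries per round;*

*(ii) the least number of passes in which (1.1) can be solved with $nk$ bits of memory.*

In particular, fix a small $\varepsilon$ and let $n\to\infty$. Then $O(1/\varepsilon)$ rounds of sampling suffice with a near-linear number of entries. No algorithm with $n^{1+o(1)}$ bits of memory improves on this order, even if it sees all $n^2$ entries in every pass.

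Section 2 contains the algorithms. After recalling the SA scheme (Section 2.1), we treat sampling of square subgames (Section 2.2) and a multilevel refinement (Section 2.3). Section 3 contains the lower bounds and completes the proof of Theorem 1.1. Auxiliary statements are proved in the Appendix.

Below, $O(1)$ stands for a positive absolute constant, and $[m]:=\{1,\dots,m\}$. For $y\in\Delta$ and a set $I$ of indices, $y(I):=\sum_{i\in I}y_i$. The indicator of a condition is written $\mathbf 1\{\cdot\}$.

## 2 Sampling in Stages, Basic Theory

### 2.1 The Mirror Descent SA Scheme

All methods of this section maintain vectors $U,V\in\mathbb R^n_+$, initially zero, whose coordinates have a common sum $\Gamma$. Given a base $\kappa>1$, define $x,y\in\Delta$ and a potential $Z$ by
$$y_i\propto\kappa^{(AU)_i},\qquad x_j\propto\kappa^{-(A^TV)_j},\qquad Z:=\sum_i\kappa^{(AU)_i}\sum_j\kappa^{-(A^TV)_j}. \tag{2.1}$$
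Initially $Z=n^2$. The output is $(U/\Gamma,V/\Gamma)$. Keeping only the largest term of each sum gives
$$\mathrm{gap}_A(U/\Gamma,V/\Gamma)\le\Gamma^{-1}\log_\kappa Z. \tag{2.2}$$
A *step of length $\eta$ along* $(u,v)\in\Delta\times\Delta$ adds $\eta u$ to $U$ and $\eta v$ to $V$. It requires the columns in the support of $u$ and the rows in the support of $v$, and it multiplies $Z$ by
$$\Big(\sum_iy_i\kappa^{\eta(Au)_i}\Big)\Big(\sum_jx_j\kappa^{-\eta(A^Tv)_j}\Big). \tag{2.3}$$

In the SA method $\kappa=e$, the directions $u,v$ are vertices drawn from $x,y$, and $\eta$ is of order $\varepsilon$. To offset the initial value of $Z$ in (2.2), the total length $\Gamma$ has to reach the order of $\varepsilon^{-1}\ln n$. We therefore look for directions along which a step of order $\ln n$ is safe.

Two standard facts will be used. Put
$$w:=\lceil2048\,\varepsilon^{-2}\ln(4n)\rceil,\qquad d:=(w+4)\ln n\le O(1)Q^2 .$$
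Call a strategy *sparse* if it is the average of $w$ vertices, not necessarily distinct. The first fact is the sparsification principle of [2, 15].

**Lemma 2.1** *Let a matrix $G$ have at most $n'\le n$ rows and columns, with entries bounded in absolute value by $M$. Then there are sparse strategies $u,v$ with $\mathrm{gap}_G(u,v)\le\varepsilon M/8$. They can be found in $O(n'w)$ expected operations.*

The second fact says that a sparse strategy which does well against sampled rows does well against almost all rows.

**Lemma 2.2** *Let $I$ be the set of rows obtained in $N$ independent draws from $y\in\Delta$. With probability at least $1-n^{-4}$, all sparse $u\in\Delta$ satisfy*
$$y\Big(\big\{i:(Au)_i>\max_{i'\in I}(Au)_{i'}\big\}\Big)\le d/N. \tag{2.4}$$

Both lemmas are proved in the Appendix. We call a sample of rows *good* if (2.4) holds. Good samples of columns are defined in the same way, with $-A^T$ and $x$ in place of $A$ and $y$.

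### 2.2 Square Subgames and Long Steps

Set
$$\kappa:=e,\qquad N:=\lfloor\sqrt n\rfloor,\qquad \eta:=\tfrac18\ln n,\qquad m:=\lceil4\eta/\varepsilon\rceil,\qquad T:=\lceil128/\varepsilon\rceil .$$
The algorithm runs $T$ stages of two rounds each.

1. Draw $N$ rows from $y$ and $N$ columns from $x$. Read only the submatrix at their intersections. By Lemma 2.1, find sparse strategies $u,v$ with gap at most $\varepsilon/8$ in this subgame, and extend them by zeros.
2. Let $\hat u$ and $\hat v$ be averages of $m$ vertices drawn independently from $u$ and from $v$, respectively. Read the corresponding columns and rows, and make a step of length $\eta$ along $(\hat u,\hat v)$.

**Theorem 2.1** *Suppose that $128(w+4)\le\varepsilon n^{1/4}$, which holds when $n\ge O(1)Q^{12}$. With probability at least $1-1/n$, the algorithm returns a pair with gap at most $\varepsilon$. It uses $2\lceil128/\varepsilon\rceil$ rounds. The total number of entries read and the expected number of operations are $O(\varepsilon^{-2}n\ln n)$.*

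**Proof.** Consider a stage whose two samples in item 1 are good. Let $p$ be the largest value of $(Au)_i$ over the sampled rows, and $q$ the largest value of $-(A^Tv)_j$ over the sampled columns. Then $p+q\le\varepsilon/8$.

We have $(Au)_i\le p+2$ for all $i$, and $e^{2\eta}=n^{1/4}$. By (2.4), the hypothesis, and $N\ge\sqrt n/2$,
$$\sum_iy_ie^{\eta(Au)_i}\le e^{\eta p}\big(1+dn^{1/4}/N\big)\le e^{\eta p+\varepsilon\eta/8}.$$
The analogous bound holds for the columns, with $q$ in place of $p$. Taking expectation over the draws in item 2, Hoeffding's lemma gives
$$\mathbb E\,e^{\eta(A\hat u)_i}\le e^{\eta(Au)_i+\eta^2/(2m)},$$
and similarly for $\hat v$. Since $\hat u$ and $\hat v$ are conditionally independent and $\eta^2/m\le\varepsilon\eta/4$, the factor (2.3) has conditional expectation at most $e^{3\varepsilon\eta/4}$.

Let $\mathcal G$ be the event that all $2T$ samples are good. By induction over the stages, the final potential satisfies $\mathbb E[Z\mathbf 1_{\mathcal G}]\le n^2e^{3\varepsilon\eta T/4}$. Markov's inequality yields
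$$\mathrm{Prob}\{\ln Z>\varepsilon\eta T\}\le2Tn^{-4}+n^2e^{-\varepsilon\eta T/4}\le2Tn^{-4}+n^{-2}\le1/n .$$
As $\Gamma=\eta T$, the accuracy claim follows from (2.2). A stage reads at most $n+2mn$ entries and takes $O(Nw+mn)=O(mn)$ expected operations. ∎

**Discussion.** The subgame is an SAA model of (1.1), built from the current distributions. Its solution may do badly against some rows, but these have total weight at most $d/N$. Their weights can therefore be multiplied by $n^{1/4}$ without harm. This is Clarkson's mechanism [3, 5, 7], applied to both players at once. Sampling both sides is what makes $\sqrt n$ rows affordable, since only $\sqrt n$ entries of each are read.

The result extends to stochastic games in which a request for $A_{ij}$ returns an independent observation in $[-1,1]$ with mean $A_{ij}$. When an entry is first requested, average $\lceil8\varepsilon^{-2}\ln n\rceil$ observations and keep the result. With probability at least $1-2n^{-2}$, the algorithm then runs on a matrix within $\varepsilon$ of $A$ entrywise. It thus attains gap $3\varepsilon$ with high probability, in the same number of rounds.

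### 2.3 Multilevel Sampling

For small $\varepsilon$ the count $1/\varepsilon$ can be improved. We use samples of many sizes at once, pairing small samples of rows with large samples of columns and conversely. The set of entries read resembles the hyperbolic cross of approximation theory [8].

Let $k$ be an integer with $C_0Q^4\le k\le n$, where $C_0$ is a sufficiently large absolute constant. Put
$$K:=\lfloor k^{1/6}\rfloor,\qquad\kappa:=K^{1/4},\qquad s:=\big\lceil16\,d\sqrt{K/\varepsilon}\,\big\rceil .$$
Let $L$ be the least positive integer with $sK^L\ge n$, and set
$$\gamma:=\max\big\{L,\sqrt{L/\varepsilon}\big\}.$$
Since $L\le2\ln n$, we have $(L+1)sK\le O(1)Q^3k^{1/4}$. A large $C_0$ therefore ensures that
$$\kappa\ge e,\qquad k\le K^7,\qquad2w\le k,\qquad2(L+1)sK\le k. \tag{2.5}$$
In particular $s\le k\le n$, and consequently
$$sK^{L-1}\le n,\qquad L\le\frac{8\ln n}{\ln k},\qquad\log_\kappa n^2\le8(L+7)\le64L. \tag{2.6}$$

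A stage now proceeds as follows.

1. For each $\ell=0,\dots,L-1$, draw a sample of $sK^\ell$ rows from $y$ and a sample of $sK^\ell$ columns from $x$. The *level* $a_i$ of row $i$ is the least $\ell$ at which it was drawn, or $L$ if it was never drawn. Define the levels $b_j$ of the columns likewise. Read all entries with $a_i+b_j\le L$. Let $B$ agree with $A$ on these entries and be zero elsewhere.
2. Apply Lemma 2.1, with $M=2\gamma$, to the matrix
$$G_{ij}:=\gamma B_{ij}-a_i+b_j .$$
In this game each player pays for the level of the action used. Let $u,v$ be the resulting strategies, and put $H:=a^Tv+b^Tu$.
3. If $\varepsilon L\ge1$ or $H\le\varepsilon\gamma$, put $\tau:=1$. Otherwise put $\tau:=\varepsilon\gamma/H$. Read the columns and rows in the supports of $u$ and $v$, and make a step of length $\eta:=\tau\gamma$ along $(u,v)$.

**Theorem 2.2** *Let $C_0Q^4\le k\le n$, and run $T:=\lceil128L/(\varepsilon\gamma)\rceil$ stages. With probability at least $1-1/n$, the output has gap at most $\varepsilon$. The algorithm uses $O(1)\mathsf R(n,k,\varepsilon)$ rounds, each with at most $nk$ entries and $O(nk)$ expected operations.*

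**Proof.** At most $sK^\ell$ rows, and at most $sK^\ell$ columns, have level $\ell$. This also holds for $\ell=L$. By (2.5) and (2.6), the number of entries read in item 1 is at most
$$\sum_{\ell=0}^LsK^\ell\cdot2sK^{L-\ell}\le2(L+1)sKn\le nk .$$
Item 3 reads at most $2wn\le nk$ entries. The bound on operations follows from Lemma 2.1. The bound on rounds follows from (2.6), because $L/(\varepsilon\gamma)=\min\{1/\varepsilon,\sqrt{L/\varepsilon}\}$.

With probability at least $1-2LTn^{-4}\ge1-1/n$, all samples are good. We show that in this case every stage decreases
$$\Psi:=\log_\kappa Z-\varepsilon\Gamma$$
by at least $\varepsilon\gamma/2$. Initially $\Psi\le64L$, so at the end $\Psi\le0$, and (2.2) gives the result.

*From levels to the potential.* We claim that, for any number $p'$,
$$\eta(Au)_i\le p'+2a_i\ \ \text{for all }i\quad\Longrightarrow\quad\log_\kappa\sum_iy_i\kappa^{\eta(Au)_i}\le p'+\frac{\varepsilon\gamma}8. \tag{2.7}$$
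Indeed, the rows in sample $\ell$ have level at most $\ell$. By (2.4), the rows with $\eta(Au)_i>p'+2\ell$ therefore have weight at most $d/(sK^\ell)$. No row exceeds $p'+2L$. Since $\kappa^2=\sqrt K$,
$$\sum_iy_i\kappa^{\eta(Au)_i-p'}\le1+\sum_{\ell=0}^{L-1}\frac{d\,\kappa^{2\ell+2}}{sK^\ell}\le1+\frac{2d\sqrt K}s\le1+\frac{\sqrt\varepsilon}8 .$$
Now (2.7) follows from $\kappa\ge e$ and $\sqrt\varepsilon\le\varepsilon\gamma$. The same implication holds for $-\eta(A^Tv)_j$, the levels $b_j$, and the weights $x_j$.

*The model and its error.* Put
$$p:=\max_i[\gamma(Bu)_i-a_i],\qquad q:=\max_j[-\gamma(B^Tv)_j-b_j].$$
Then
$$p+q+H=\mathrm{gap}_G(u,v)\le\varepsilon\gamma/4. \tag{2.8}$$
If an entry was not read, then $a_i+b_j\ge L+1$. Both levels are then at least $1$, so $a_ib_j\ge a_i+b_j-1\ge L$. Hence, for all $i$ and $j$,
$$|A_{ij}-B_{ij}|\le\frac{\min\{a_i+b_j,\ a_ib_j\}}L. \tag{2.9}$$

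*The case $\varepsilon L\ge1$.* Here $\eta=\gamma=L$. Using the sum in (2.9), we get
$$\eta(Au)_i\le p+b^Tu+2a_i,\qquad-\eta(A^Tv)_j\le q+a^Tv+2b_j .$$
By (2.3), (2.7) and (2.8), the change in $\Psi$ is at most
$$p+q+H+\varepsilon\gamma/4-\varepsilon\gamma\le-\varepsilon\gamma/2 .$$

*The case $\varepsilon L<1$.* Here $\eta H\le\varepsilon\gamma^2=L$. Using the product in (2.9), we get
$$\eta(Au)_i\le\tau(p+a_i)+\eta\,a_i\,b^Tu/L\le\tau p+2a_i,$$
and likewise $-\eta(A^Tv)_j\le\tau q+2b_j$. The change in $\Psi$ is thus at most
$$\tau(p+q)+\varepsilon\gamma/4-\tau\varepsilon\gamma\le-\tau(H+\varepsilon\gamma)+\varepsilon\gamma/2 .$$
The choice of $\tau$ gives $\tau(H+\varepsilon\gamma)\ge\varepsilon\gamma$, which completes the proof. ∎

**Discussion.** The two terms of (1.2) come from the two terms of (2.9). In the second case, a stage either takes a full step or gains from a large value of $H$. This type of alternative comes from the proximal framework of Monteiro and Svaiter [16] and is used for games in [13]. Damping the step, in place of a line search, follows [6].

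Theorems 2.1 and 2.2 count rounds of access to $A$. They do not give dimension-free parallel time, since the auxiliary games are solved by iterating on stored data. The constants have not been optimized.

## 3 Lower bounds

The parameters in this section are independent of those in Section 2.

### 3.1 Reading whole rows and columns

The oracle of [11] returns whole rows and columns. With that oracle and a near-linear budget, the number of rounds must grow with $n$, even at constant accuracy.

**Proposition 3.1** *An algorithm which solves (1.1) with $\varepsilon=1/2$ by reading at most $k$ whole rows and columns per round needs at least $\frac18\big\lfloor\ln n/(2\ln(20k))\big\rfloor$ rounds.*

The short proof is in the Appendix. It shows that reading parts of rows is essential in Theorem 2.1.

We now turn to arbitrary algorithms.

**Theorem 3.1** *Let $\varepsilon\le1/112$, and let $k$ be an integer with $Q\le k\le nQ^{-88}$. An algorithm which solves (1.1) with $S\le3nk/\varepsilon$ bits of memory needs at least $\mathsf R(n,k,\varepsilon)/160$ passes. An algorithm which reads at most $nk$ entries per round needs at least that many rounds. Both bounds also hold for estimating $\mathrm{val}(A)$ within $\varepsilon$ with probability $2/3$.*

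The proof occupies the next two subsections. It uses a telescoping chain of constraints, as do oracle lower bounds such as [14]. Each link is planted in random signs, in the spirit of hidden pointer chasing [4] and of planted subgraph problems [19]. The dependence on $\ln n/\ln k$ arises because one column can serve that many links simultaneously.

### 3.2 A family of hard games

Define
$$g:=\min\Big\{\max\Big\{1,\Big\lfloor\frac{\ln n}{89\ln k}\Big\rfloor\Big\},\ \Big\lfloor\frac1{112\varepsilon}\Big\rfloor\Big\},\qquad h:=\big\lfloor(28\varepsilon g)^{-1/2}\big\rfloor,\qquad T:=gh-1 .$$
Then $h\ge2$ and $g\ge\frac1{224}\min\{\ln n/\ln k,\ 1/\varepsilon\}$. It follows that
$$gh^2\le\frac1{28\varepsilon},\qquad T+1\ge\frac12\sqrt{\frac g{28\varepsilon}}\ge\frac{\mathsf R(n,k,\varepsilon)}{160}. \tag{3.1}$$
We shall show that $T$ passes are not enough. Put
$$s:=\lceil2\varepsilon^{-2}\ln n\rceil,\qquad J:=(T+1)s,\qquad D:=kJ^{28},\qquad N:=\lfloor(n-2)/J\rfloor .$$
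These numbers satisfy $\max\{2s,\,3/\varepsilon\}\le J\le Q^3$ and $N\ge n/(2J)$.

*Columns.* Let $\Sigma:=[s]\times[D]$, regarded as $s$ *cells* of $D$ symbols each. Partition $\{0,\dots,T\}$ into $h$ groups of size $g$. A column is a pair $(F,\sigma)$, where $F$ is a group and $\sigma=(\sigma_t)_{t\in F}\in\Sigma^F$. The number of columns is
$$h(sD)^g\le(kQ^{88})^g\le n .$$
For $g=1$ the last inequality is a hypothesis of the theorem. For $g\ge2$ it follows from $kQ^{88}\le k^{89}$. We repeat one column until there are $n$ of them.

*Rows.* There are *layers* $t=1,\dots,T+1$. Each layer consists of $s$ *bands* of $N$ rows, so there are $J$ bands in all. A row of layer $t$ is specified by two sign vectors $\phi,\psi\in\{\pm1\}^\Sigma$. Its entry in column $(F,\sigma)$ is
$$\tfrac12\big[\phi(\sigma_{t-1})\mathbf 1\{t-1\in F\}-\psi(\sigma_t)\mathbf 1\{t\in F\}\big], \tag{3.2}$$
where a term with zero indicator is omitted. Let $W_0:=[s]\times\{1\}$. We add an *initial row* with entries
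$$\tfrac12\big[1/h-\mathbf 1\{0\in F,\ \sigma_0\in W_0\}\big]. \tag{3.3}$$
Call the matrix built so far $A^\circ$. We complete it to an $n\times n$ matrix $A$ by *constant rows*, all of whose entries equal $3.5\varepsilon$. There is at least one such row.

The rows are stored band by band, with the layers in the order $T+1,T,\dots,1$. The initial row and the constant rows come last.

*Distributions.* For $t=1,\dots,T+1$, form $W_t\subset\Sigma$ by choosing one symbol from each cell. In every band choose one *hidden row*. All these choices are uniform and independent, and $\theta$ denotes their collection.

Start with independent uniform signs in all rows. To *plant* layer $t$, set $\phi=1$ on $W_{t-1}$ and $\psi=1$ on $W_t$ in each of its $s$ hidden rows. Let $P_j$ be the joint distribution of $\theta$ and the signs when layers $1,\dots,j$ are planted.

**Lemma 3.1** *Under $P_T$, we have $\mathrm{val}(A^\circ)\le\varepsilon$ with probability at least $1-1/n$. Under $P_{T+1}$, we have $\mathrm{val}(A^\circ)\ge6\varepsilon$ with probability at least $1-1/n$.*

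The lemma is verified in the Appendix. Either kind of answer for $A$ separates its two cases. For an estimate of the value, this follows from $\mathrm{val}(A)=\max\{\mathrm{val}(A^\circ),3.5\varepsilon\}$. For a pair $(x,y)$ with gap at most $\varepsilon$, let $y_c$ be the weight of $y$ on the constant rows. Then
$$\mathrm{val}(A)-\varepsilon\le\min_j(A^Ty)_j\le3.5\varepsilon\,y_c+(1-y_c)\,\mathrm{val}(A^\circ).$$
This forces $y_c\ge0.6$ in the first case and $y_c\le0.4$ in the second. Thus a correct algorithm yields an event $\mathcal F$, determined by its output, with
$$P_{T+1}(\mathcal F)-P_T(\mathcal F)\ge1/3-2/n. \tag{3.4}$$

### 3.3 One layer per pass

The next lemma says that a short summary of a band tells little about a pattern at a random location.

**Lemma 3.2** *Let $X$ be a uniform array of signs with $N$ rows, each consisting of $c$ cells of $D$ positions. Let $M$ be a random variable, jointly distributed with $X$, which takes at most $e^\Lambda$ values. Independently of $(X,M)$, choose a location $\pi$ consisting of a uniform row and one independent uniform position in each cell. Put*
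$$\rho:=2^c\,\mathrm{Prob}\{X\text{ equals }1\text{ at all }c\text{ positions of }\pi\mid M,\pi\}.$$
*Then, for every $\zeta>0$ and $\lambda:=D\zeta^2/4$,*
$$\mathbb E|\rho-1|\le2\Big[\frac{\Lambda/N+1}\lambda+c\,(\zeta+e^{-\lambda})\Big]. \tag{3.5}$$

Its proof is deferred to the Appendix.

**Proof of Theorem 3.1.** Consider an algorithm with $T$ passes and $S\le3nk/\varepsilon\le nkJ$ bits. Fix its random bits. Record its state after each reading of a band. There are $TJ\le J^2$ readings, and we let $M_z$ be the list of the first $z$ recorded states.

*A product formula.* The inputs which produce a given value of $M_z$ form a product set $\prod_\beta\Omega_\beta$ over the bands $\beta$. Here $\Omega_\beta$ consists of the contents of $\beta$ that reproduce the recorded change of state at each of its readings. The initial and constant rows are deterministic and impose no condition.

Let $\rho_\beta(\theta,M_z)$ be $2^{2s}$ times the fraction of $\Omega_\beta$ having $+1$ at the $2s$ positions that planting would fix. Given $\theta$, the bands are independent under every $P_j$. Therefore
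$$P_j(\theta,M_z)=P_0(\theta,M_z)\prod_{\beta\text{ in layers }1,\dots,j}\rho_\beta(\theta,M_z). \tag{3.6}$$
Call a band *quiet* at time $z$ if $|\rho_\beta(\theta,M_z)-1|\le J^{-4}$. All bands are quiet at time $0$, and $\rho_\beta$ changes only when $\beta$ is read.

*One reading.* Suppose that reading $z$ concerns a band $\beta$ of a layer $t\ge2$. Let $\mathcal E_z$ be the event that all bands of layers $t-1,\dots,T+1$ are quiet at time $z-1$. Let $\mathcal B_z$ be the event that $\beta$ is not quiet at time $z$.

Under $P_{t-2}$, the band $\beta$ is uniform and independent of the other bands, so given $M_z$ it is uniform on $\Omega_\beta$. Moreover, $W_{t-1}$, $W_t$ and the hidden row of $\beta$ are independent of all the signs. Lemma 3.2 therefore applies, with
$$c=2s\le J,\qquad\Lambda=J^2S,\qquad\zeta=J^{-8}.$$
Here $\Lambda/N\le2kJ^4$ and $\lambda=kJ^{12}/4$, so the right-hand side of (3.5) is at most $6J^{-7}$. By Markov's inequality,
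$$P_{t-2}(\mathcal B_z)\le6J^{-3}.$$

On $\mathcal E_z\setminus\mathcal B_z$, all bands of layers $t-1,\dots,T+1$ are still quiet at time $z$. Applying (3.6) at times $z-1$ and $z$, we obtain
$$\begin{aligned}P_{T+1}(\mathcal E_z\cap\mathcal B_z)&=P_{T+1}(\mathcal E_z)-P_{T+1}(\mathcal E_z\setminus\mathcal B_z)\\&\le(1+J^{-4})^JP_{t-2}(\mathcal E_z)-(1-J^{-4})^JP_{t-2}(\mathcal E_z\setminus\mathcal B_z)\\&\le3J^{-3}+P_{t-2}(\mathcal B_z)\le9J^{-3}.\end{aligned}$$
Hence, with $P_{T+1}$-probability at least $1-9/J$, none of the events $\mathcal E_z\cap\mathcal B_z$ occurs.

*All passes.* Suppose that none of them occurs. We claim that at the start of pass $p$, all bands of layers $p,\dots,T+1$ are quiet. This is true for $p=1$. Pass $p$ reads layers $T+1,\dots,p+1$ before it reaches layer $p$. At each of these readings in turn, $\mathcal E_z$ holds, so the band being read stays quiet. The remainder of the pass does not affect these layers, and the claim follows for $p+1$.

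In particular, layer $T+1$ is quiet after $T$ passes. By (3.6), every event $\mathcal F$ determined by the output satisfies
$$P_{T+1}(\mathcal F)\le9/J+(1+J^{-4})^sP_T(\mathcal F)\le P_T(\mathcal F)+10/J .$$
This inequality survives averaging over the random bits. It contradicts (3.4), since $n\ge J\ge3/\varepsilon\ge336$. So at least $T+1$ passes are needed, and (3.1) gives the bound on passes.

Finally, the entries of our matrices belong to a fixed set of at most eight numbers. An algorithm with at most $T\le1/\varepsilon$ rounds of $nk$ entries can thus be simulated on them with one pass per round, storing all answers in $3nk/\varepsilon$ bits. The bound on rounds follows. ∎

**Proof of Theorem 1.1.** Theorem 3.1 gives both lower bounds, and Theorem 2.2 gives the upper bound in (i).

For (ii), round each entry toward zero to a multiple of $\varepsilon/4$. This changes any gap by at most $\varepsilon/2$. Apply Theorem 2.2 with accuracy $\varepsilon/2$ and parameter $k':=\lfloor c_0\varepsilon^2k\rfloor$, where $c_0$ is a small absolute constant. Simulate each round by one pass, and keep all the answers as the state.

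There are $O(1/\varepsilon)$ rounds, each with at most $nk'$ answers of $O(1/\varepsilon)$ bits. For a suitable $c_0$, the state fits in $nk$ bits. If $C$ is large enough, then $k'\ge\max\{C_0(2Q)^4,\sqrt k\}$, so the theorem applies and the number of passes is $O(1)\mathsf R(n,k,\varepsilon)$. ∎

**Discussion.** Within the range of Theorem 1.1, the behavior changes at $k=n^\varepsilon$. Below this point the optimal number of rounds is of order $1/\varepsilon$, and the simple method of Section 2.2 attains it. Additional data or memory then saves at most a constant factor. Above this point, for $k=n^\delta$, the optimal number is of order $(\varepsilon\delta)^{-1/2}$, and multilevel sampling attains it. In both regimes, a method which samples $nk$ entries per round is as good, up to a constant factor, as any method which reads everything and retains $nk$ bits.

## 4 Appendix

**Proof of Lemma 2.1.** By [11, Section 3.3], $t$ iterations of randomized Mirror Descent SA, each costing $O(n')$ operations, give a pair $(\bar u,\bar v)$ with expected gap at most $O(1)M\sqrt{\ln n/t}$. With $t=O(w)$, this gap is at most $\varepsilon M/16$ with probability at least $1/2$.

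Let $u$ and $v$ be averages of $w$ independent draws from $\bar u$ and $\bar v$. By Hoeffding's inequality, each of the events
$$(Gu)_i>(G\bar u)_i+\varepsilon M/32,\qquad(G^Tv)_j<(G^T\bar v)_j-\varepsilon M/32$$
has probability at most $e^{-w\varepsilon^2/2048}\le1/(4n)$. Thus $\mathrm{gap}_G(u,v)\le\varepsilon M/8$ with probability at least $1/4$. The gap of a sparse pair can be computed in $O(n'w)$ operations, so we repeat the procedure until it succeeds. ∎

**Proof of Lemma 2.2.** We may assume that $d\le N$. Fix a sparse $u$, and let $z$ be the largest number for which the set $\{i:(Au)_i\ge z\}$ has weight at least $d/N$. The set $\{i:(Au)_i>z\}$ has weight less than $d/N$. Hence (2.4) holds whenever $I$ meets the first set, and $I$ misses it with probability at most $e^{-d}=n^{-w-4}$. There are at most $n^w$ sparse strategies, so a union bound finishes the proof. ∎

**Proof of Proposition 3.1.** Put $K:=20k$ and $\ell_*:=\lfloor\ln n/(2\ln K)\rfloor$. We may assume that $\ell_*\ge1$. Let $\nu_1,\dots,\nu_n$ be independent nonnegative integers with $\mathrm{Prob}\{\nu_i\ge\ell\}=K^{-\ell}$, and put
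$$A_{ij}:=\mathrm{sign}(\nu_i-\nu_j),\qquad S_\ell:=\{i:\nu_i\ge\ell\}.$$
The matrix is skew-symmetric, so its value is zero. Given $S_0,\dots,S_\ell$, each member of $S_\ell$ belongs to $S_{\ell+j}$ with probability $K^{-j}$.

Fix the random bits of the algorithm. Let $\ell_0:=0$, and let $\ell_r$ be the least $\ell\ge\ell_{r-1}$ such that $S_\ell$ contains no index requested in round $r$. By induction, $\ell_r$ is a stopping time for the sequence $(S_\ell)$, and the answers in the first $r$ rounds are determined by $S_0,\dots,S_{\ell_r}$. Also,
$$\mathbb E[\ell_r-\ell_{r-1}]\le1+k\sum_{j\ge1}K^{-j}\le2 .$$

Suppose that the algorithm returns $(x,y)$ after $r\le\ell_*/8$ rounds. Then $\mathbb E\,x(S_{\ell_r+1})\le1/K$. The three events
$$\ell_r\ge\ell_*,\qquad x(S_{\ell_r+1})\ge1/2,\qquad S_{\ell_*}=\emptyset$$
have probabilities at most $1/4$, $1/10$ and $e^{-\sqrt n}$, respectively. With probability greater than $1/3$, none of them occurs. In that case a row with the largest $\nu_i$ is nonnegative and equals $1$ outside $S_{\ell_r+1}$. Its payoff against $x$ exceeds $1/2$, and hence so does the gap. ∎

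**Proof of Lemma 3.1.** Condition on $\theta$. We use the fact that a sum of at most $2s$ independent uniform signs exceeds $2s\varepsilon$ with probability at most $e^{-s\varepsilon^2}\le n^{-2}$.

Under $P_T$, let the column player choose a group $F$ uniformly, and then each $\sigma_t$ uniformly from $W_t$. By (3.3), the initial row has payoff zero. By (3.2), a row of layer $t$ has payoff
$$\frac1{2hs}\Big[\sum_{\sigma\in W_{t-1}}\phi(\sigma)-\mathbf 1\{t\le T\}\sum_{\sigma\in W_t}\psi(\sigma)\Big].$$
This is zero for the hidden rows of layers $1,\dots,T$. For every other row the signs are independent and uniform, so the payoff exceeds $\varepsilon$ with probability at most $n^{-2}$. A union bound proves the first claim.

Under $P_{T+1}$, let the row player give weight $1/(T+2)$ to the initial row and weight $1/(s(T+2))$ to each hidden row. Let $\bar\phi_t$ and $\bar\psi_t$ be the averages of $\phi$ and $\psi$ over the hidden rows of layer $t$, and let $\bar\psi_0$ be the indicator of $W_0$. The payoff in column $(F,\sigma)$ is
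$$\frac1{2(T+2)}\Big[\frac1h+\sum_{t\in F}e_t(\sigma_t)\Big],\qquad e_t:=\bar\phi_{t+1}-\bar\psi_t .$$
The function $e_t$ vanishes on $W_t$. At any other symbol, $se_t$ is a sum of at most $2s$ independent uniform signs. There are $(T+1)sD\le h(sD)^g\le n$ pairs consisting of an index $t$ and a symbol. So, with probability at least $1-1/n$, all values of all the $e_t$ are at least $-2\varepsilon$. By (3.1), every column then has payoff at least
$$\frac1{2h(T+2)}-\frac{\varepsilon g}{T+2}\ge\frac1{4gh^2}-\varepsilon\ge6\varepsilon .\qquad∎$$

**Proof of Lemma 3.2.** Write $\pi=(i,j_1,\dots,j_c)$. Let $\langle\cdot\rangle$ denote the average over a uniform row $\xi\in\{\pm1\}^{[c]\times[D]}$. Let $f=f_{M,i}$ be the conditional density of row $X_i$ given $M$, relative to the uniform distribution. Since the rows of $X$ are independent, their mutual informations with $M$ satisfy
$$\mathbb E\langle f\ln f\rangle=\frac1N\sum_{i=1}^NI(X_i;M)\le\frac{I(X;M)}N\le\frac\Lambda N. \tag{4.1}$$
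Put
$$\bar f:=\min\{f,e^\lambda\},\qquad\Pi_l:=\prod_{r\le l}(1+\xi_{r,j_r}),\qquad\rho_l:=\langle\bar f\,\Pi_l\rangle .$$
Then $\rho=\langle f\,\Pi_c\rangle\ge\rho_c$. For each $i$, the average of $f_{M,i}$ over $M$ is identically $1$. Hence $\mathbb E\rho=1$ and $\mathbb E\rho_l\le1$.

Since $f\ln f\ge-1$ everywhere,
$$0\le1-\rho_0\le\big\langle f\,\mathbf 1\{f>e^\lambda\}\big\rangle\le\frac{\langle f\ln f\rangle+1}\lambda. \tag{4.2}$$

Next, $\rho_l-\rho_{l-1}=\langle\bar f\,\Pi_{l-1}\,\xi_{l,j_l}\rangle$. Fix $M,i,j_1,\dots,j_{l-1}$. The average of $|\rho_l-\rho_{l-1}|$ over $j_l$ equals $\langle\bar f\,\Pi_{l-1}Y\rangle$, where $Y=D^{-1}\sum_j\pm\xi_{l,j}$ for suitable fixed signs.

Under the uniform distribution, $Y$ is independent of $\Pi_{l-1}$, which is nonnegative and has mean $1$. Also $Y\le1$, and $Y>\zeta$ with probability at most $e^{-D\zeta^2/2}=e^{-2\lambda}$. Therefore
$$\langle\bar f\,\Pi_{l-1}Y\rangle\le\zeta\rho_{l-1}+e^{-\lambda},$$
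and consequently
$$\mathbb E|\rho_l-\rho_{l-1}|\le\zeta+e^{-\lambda}. \tag{4.3}$$

Finally, $\mathbb E\rho=1$ and $\rho\ge\rho_c$ imply
$$\mathbb E|\rho-1|=2\,\mathbb E\max\{1-\rho,0\}\le2\,\mathbb E\Big[1-\rho_0+\sum_{l=1}^c|\rho_l-\rho_{l-1}|\Big].$$
Substituting (4.1)–(4.3) gives (3.5). ∎
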